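# Generalized Score Matching under Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized score matching fits a model for ordinal data by comparing the probabilities of neighbouring values, so the normalizing constant is never needed. We ask what the method does when the model is the class of all log-concave distributions on the integers. The minimizer is an isotonic regression and has a closed form. For independent observations with arbitrary distributions, its excess risk is $O(n^{-4/5})$. This is faster than the usual isotonic rate $n^{-2/3}$ and is minimax optimal. For every fixed distribution, however heavy its tails, the estimator converges in total variation at rate $n^{-1/2}$. Its breakdown point is that of the sample mode. These properties have a price: on $K$ categories, its worst-case total variation risk has exact order $\min\{1,(K\log K/n)^{1/2}\}$, which exceeds that of the raw frequencies.

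## 1. Introduction

Flexible models for counts, such as the Conway–Maxwell–Poisson (CMP) family, often have a normalizing constant that cannot be computed exactly. Score matching [9] removes this difficulty for continuous data. Xu, Scealy, Wood and Zou [21] gave a version for ordinal data, which fits the transformed ratios $t(p_{y+1}/p_y)$, with $t(x)=1/(1+x)$, by least squares. Their criterion is a local proper scoring rule in the sense of [5], and they developed its asymptotic theory for parametric models.

Every CMP distribution is log-concave, and log-concavity says precisely that these transformed ratios increase with $y$. It is therefore natural to discard the parametric form and keep only the shape. *What estimator results from minimizing the criterion of [21] over all log-concave distributions, and how good is it?* For continuous data there is no such estimator, because bending the log density sharply at an observation sends the empirical score matching criterion to $-\infty$.

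For ordinal data we obtain (i) a closed form for the estimator, (ii) an oracle inequality at the minimax rate, with no assumption on the distributions, and (iii) its robustness and its behaviour in total variation. We now relate these results to earlier work.

For (i), the standard method is the discrete log-concave maximum likelihood estimator (MLE) [1], which is computed iteratively. The closest idea to ours is due to Feng, Kao, Xu and Samworth [7]. They showed that the best decreasing approximation to a continuous score function comes from the least concave majorant of the density quantile function, and they applied this to kernel estimates. Our formula is the discrete counterpart of theirs, applied directly to the counts. Jana, Polyanskiy, Teh and Wu [10] also minimize a criterion of score matching type by isotonic regression, for empirical Bayes estimation in Poisson mixtures.

Part (ii) is the main result. The general theory of isotonic least squares gives the rate $n^{-2/3}$ [4, 22]. For densities, the log-concave MLE attains $n^{-4/5}$ in squared Hellinger distance when the model is correct [11]. Under misspecification, the bounds of [2] need moment conditions and are much slower. The robust estimator of [6] needs no such conditions, but its guarantee multiplies the approximation error by a constant. Rates for score estimation in [13] concern subclasses of log-concave densities. These works use losses different from ours. To our knowledge, Theorem 2 is the first bound for a log-concave fit that has leading constant one, has remainder $n^{-4/5}$, and holds for all distributions.

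For (iii), the log-concave MLE reproduces the sample mean [1]. One observation can therefore move it arbitrarily far, and it has no limit for counts with infinite mean. The present estimator has neither defect, and needs no added robustification such as that of [18]. However, when there are many categories, imposing a correct shape constraint in this way is worse in total variation than imposing none. Other efficiency losses of score matching are studied in [12].

Section 2 constructs the estimator and Section 3 states its properties. Section 4 concludes, and Section 5 contains the proofs.

## 2. Generalized Score Matching for Log-Concave Ordinal Data

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

### 2.1. The Objective Function

For a probability mass function (pmf) $p$ on $\mathbb Z$, put $t_y(p)=p_y/(p_y+p_{y+1})$. The loss and the divergence of [21] are
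$$
\rho(y,p)=t_y(p)^2+t_{y-1}(p)^2-2t_y(p),\qquad D(q,p)=\sum_y(q_y+q_{y+1})\{t_y(p)-t_y(q)\}^2,
$$
where terms of weight zero are omitted. Expanding the square gives their Theorem 1:
$$
D(q,p)=g(q)+\sum_yq_y\,\rho(y,p),\tag{1}
$$
with $g(q)$ free of $p$.

Let $\mathcal L$ be the class of log-concave pmfs, meaning that the support is an interval and $p_y^2\ge p_{y-1}p_{y+1}$. Let $\mathcal L_K$ consist of those supported in $\{1,\dots,K\}$. If $p\in\mathcal L$ and $p_y=p_{y+1}=0$, we set $t_y(p)=0$ to the left of the support and $t_y(p)=1$ to the right.

We work with the *slopes* $s_y(p)=2-4t_y(p)$, which satisfy
$$
\{2-s_y(p)\}\,p_{y+1}=\{2+s_y(p)\}\,p_y.\tag{2}
$$
By (2), $p\mapsto s(p)$ is a bijection from $\mathcal L$ onto the convex set of nonincreasing sequences in $[-2,2]$ that take both positive and negative values. With $w_y=(q_y+q_{y+1})/2$,
$$
D(q,p)=\frac18\sum_yw_y\{s_y(p)-s_y(q)\}^2.\tag{3}
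$$

### 2.2. The Estimator

For an arbitrary pmf $q$, let $u_y=\sum_{x<y}q_x+q_y/2$. Let $G$ be the function on $[0,1]$ that interpolates linearly between the points $(u_y,q_y)$, with $G(0)=G(1)=0$. We call $[u_y,u_{y+1}]$ *edge* $y$. It has width $w_y$, and $G$ has slope $s_y(q)$ on it. Let $J$ be the least concave majorant of $G$. A *vertex* is a point of $(0,1)$ at which the slope of $J$ changes.

**Theorem 1.** *For every pmf $q$, the function $D(q,\cdot)$ has a unique minimizer $\Pi q$ in $\mathcal L$. Whenever $w_y>0$, the number $s_y(\Pi q)$ is the slope of $J$ on edge $y$. Every mode of $q$ is a mode of $\Pi q$, and*
$$
(\Pi q)_y\le J(u_y)\quad\text{for all }y.\tag{4}
$$

Given observations $Y_1,\dots,Y_n$, let $n_y$ be the frequency of $y$ and let $\hat q_y=n_y/n$. By (1), the minimizer of $n^{-1}\sum_i\rho(Y_i,p)$ over $\mathcal L$ is $\hat p=\Pi\hat q$. It is supported on the range of the data. If $a<b$ index consecutive vertices of the empirical majorant, then
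$$
\frac{\hat p_{y+1}}{\hat p_y}=\frac{n_{a+1}+\dots+n_b}{n_a+\dots+n_{b-1}},\qquad a\le y<b.
$$
The pool-adjacent-violators algorithm finds the vertices from the sorted data in linear time. No tuning parameter is involved.

**Example 2.1.** Suppose that the values $0,1,2,3,4$ have frequencies $4,1,6,0,1$. The vertices correspond to $0,2,4$, and the fitted ratios are $7/5,\,7/5,\,1/6,\,1/6$. If the largest observation is moved from $4$ to $1000$, the only change before normalization is that the ratio $1/6$ continues up to $1000$.

As is usual in isotonic regression [3], the estimator does not depend on the use of squared error. Suppose that each square in (3) is replaced by the Bregman divergence of a function $\phi$ with continuous $\phi''>0$ on $[-2,2]$. Then $d\lambda$ in (6) below becomes $\phi''(\lambda)\,d\lambda/2$, and the minimizer is still $\Pi q$.

## 3. Theoretical Results for the Log-Concave Estimator

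### 3.1. Excess Risk

As in [21], let the observations be independent but not necessarily identically distributed, and let $q$ be the average of their pmfs $q^{(1)},\dots,q^{(n)}$. Define
$$
\mathcal E_n=D(q,\hat p)-\min_{p\in\mathcal L}D(q,p).
$$
By (1), this is also the excess in the population criterion $n^{-1}\sum_iD(q^{(i)},\cdot)$ of [21].

**Theorem 2.** *Let $Y_1,\dots,Y_n$ be any independent integer-valued random variables, and let $K\le\infty$ be the number of support points of $q$. Then*
$$
\mathrm E\,\mathcal E_n\le C\min\{K/n,\;n^{-4/5}\}.
$$
*If $J$ has $k$ affine pieces, then also $\mathrm E\,\mathcal E_n\le Ck\log(en)/n$.*

The gain over $n^{-2/3}$ arises because the weights and the responses in (3) come from the same pmf. A slope cannot stay above $h$ for much more than $1/h$ steps without using up the available probability. Proposition 4 shows that this remains true for the fitted slopes under misspecification.

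The rate cannot be improved, even when the model is correct.

**Theorem 3.** *For IID observations, $n\ge1$ and $2\le K\le\infty$, every estimator $\tilde p$, log-concave or not, satisfies*
$$
\sup_{q\in\mathcal L_K}\mathrm E\,D(q,\tilde p)\ge c\min\{K/n,\;n^{-4/5}\}.
$$

### 3.2. Heavy Tails and Outliers

Write $\mathrm{TV}(p,q)=\sum_y(p_y-q_y)_+$. The next result has no moment or shape condition.

**Theorem 4.** *For IID observations from any fixed pmf $q$ on $\mathbb Z$, we have $\mathrm{TV}(\hat p,\Pi q)=O_P(n^{-1/2})$.*

The effect of outliers can be determined exactly.

**Theorem 5.** *Fix a sample of size $n$ with largest frequency $N$. The set of estimates obtained by adding $k$ arbitrary integer observations is tight if and only if $k<N$. Thus the addition breakdown point is $N/(n+N)$.*

### 3.3. Many Categories

The divergence $D$ is a weak measure of error for widely spread distributions, and Theorem 4 is not uniform in $q$. The worst case is as follows.

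**Theorem 6.** *For IID observations, $n\ge1$ and $2\le K<\infty$,*
$$
c\min\Big\{1,\sqrt{\tfrac{K\log K}{n}}\Big\}\le\sup_{q\in\mathcal L_K}\mathrm E\,\mathrm{TV}(\hat p,q)\le C\min\Big\{1,\sqrt{\tfrac{K\log K}{n}}\Big\}.
$$

The raw frequencies satisfy $\mathrm E\,\mathrm{TV}(\hat q,q)\le\frac12\sqrt{K/n}$. Hence, when $K\ll n\le K\log K$, they are uniformly consistent over $\mathcal L_K$ and $\hat p$ is not. The cause is that a concave majorant follows the largest upward fluctuations of the counts instead of averaging them. Changing the Bregman divergence in (3) cannot help, since it does not change $\hat p$.

## 4. Conclusion

Over the log-concave class, generalized score matching gives an explicit estimator that is minimax for its own divergence, with no loss of rate under misspecification. It tolerates arbitrary tails, and any number of outliers below the modal frequency. It is not minimax in total variation, where uniform consistency on $K$ categories holds exactly when $n/(K\log K)\to\infty$. We have not treated covariates or multivariate responses, and we have not optimized the constants.

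## 5. Technical Details

Let $Q$ be the measure with pmf $q$, and let $F$ be its distribution function. Set $q_{\pm\infty}=0$, $u_{-\infty}=0$ and $u_\infty=1$. For $\lambda\in(-2,2)$, $y\in\mathbb Z\cup\{\pm\infty\}$ and $p\in\mathcal L$, define
$$
M_\lambda(y)=q_y-\lambda u_y,\qquad\tau_p(\lambda)=\inf\{y:s_y(p)\le\lambda\}.
$$
For $i<j$,
$$
u_j-u_i=\tfrac12\{Q(i,j]+Q[i,j)\},\qquad M_\lambda(j)-M_\lambda(i)=(1-\tfrac\lambda2)Q(i,j]-(1+\tfrac\lambda2)Q[i,j).\tag{5}
$$
Let $\nu$ be the law of $J'(U)$, where $U$ is uniform on $(0,1)$. Hats denote the same objects built from $\hat q$. The problem is symmetric under $y\mapsto-y$, so we often treat only one side.

### 5.1. Auxiliary Results and Their Proofs

The first result uses the threshold representation of scoring rules [17].

**Proposition 1.** *There is a constant $g_0(q)$ such that, for all $p\in\mathcal L$,*
$$
D(q,p)=g_0(q)-\frac14\int_{-2}^2M_\lambda(\tau_p(\lambda))\,d\lambda.\tag{6}
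$$
*Exactly one $p^*\in\mathcal L$ has the same slopes as $J$ on all edges of positive width. For each $\lambda$, the index $\tau=\tau_{p^*}(\lambda)$ maximizes $M_\lambda$ and satisfies $q_\tau=J(u_\tau)$.*

*Proof.* For $s,\sigma\in[-2,2]$,
$$
(s-\sigma)^2=(2+\sigma)^2+2\int_{-2}^2(\lambda-\sigma)1\{\lambda<s\}\,d\lambda.
$$
Insert this in (3). The identity $\sum_{y<j}w_y\{\lambda-s_y(q)\}=-M_\lambda(j)$ then gives (6).

Since $G(v)\le2\min(v,1-v)$, the function $J$ vanishes at $0$ and $1$ and has slopes in $[-2,2]$. It is positive on $(0,1)$. It is affine on each edge and equals $G$ at each vertex, because otherwise a chord would give a smaller concave majorant. In particular, vertices can accumulate only at $0$ and $1$.

Consider an edge of width zero, located at $v$. If $0<v<1$, then $G(v)=0<J(v)$. So $v$ is not a vertex, and the nearest edges of positive width on the two sides have equal slopes. If $v=0$, the first edge of positive width has slope $2$; if $v=1$, the last has slope $-2$. Monotonicity thus determines all the remaining slopes, and hence $p^*$.

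The slope of $J$ exceeds $\lambda$ to the left of $u_\tau$ and is at most $\lambda$ to the right. So $u_\tau$ maximizes $J(v)-\lambda v$, and it is $0$, $1$ or a vertex. In each case $J(u_\tau)=q_\tau$. Since $q_y\le J(u_y)$ for all $y$, the index $\tau$ maximizes $M_\lambda$. ∎

From now on, $\tau(\lambda)$ and $\hat\tau(\lambda)$ denote these maximizers for $q$ and $\hat q$. The next proof uses offset symmetrization, as in [14].

**Proposition 2.** *Let $\mathcal A$ be a countable family of subsets of $\mathbb Z$ that contains $\emptyset$ and is totally ordered by inclusion. For $0<\kappa\le1$ and either sign,*
$$
\mathrm E\sup_{A\in\mathcal A}\{\pm(\hat Q-Q)(A)-\kappa Q(A)\}\le\frac5{n\kappa}.
$$

*Proof.* Put $\theta=\kappa/3$ and $Z=\sup_A\{\pm(\hat Q-Q)(A)-\theta(\hat Q+Q)(A)\}\ge0$. By Jensen's inequality, replacing $Q$ by the empirical measure of an independent copy of the sample can only increase $\mathrm EZ$. Exchanging each observation with its copy at random then gives
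$$
\mathrm EZ\le\frac2n\,\mathrm E\sup_A\sum_{i=1}^n(\varepsilon_i-\theta)1\{Y_i\in A\},
$$
where the $\varepsilon_i$ are independent random signs.

Given the data, the sets $\{i:Y_i\in A\}$ are nested. So the supremum is at most the maximum of a random walk with steps $\varepsilon_i-\theta$. Since $\mathrm Ee^{2\theta(\varepsilon_i-\theta)}\le1$, this maximum exceeds $x$ with probability at most $e^{-2\theta x}$. Hence $\mathrm EZ\le1/(n\theta)$.

Finally, if $\delta=\pm(\hat Q-Q)(A)\ge0$, then $Z\ge(1-\theta)\delta-2\theta Q(A)\ge\frac23\{\delta-\kappa Q(A)\}$. The supremum in the statement is therefore at most $3Z/2$. ∎

**Proposition 3.** *Let $r(\lambda)=\mathrm E\{M_\lambda(\tau(\lambda))-M_\lambda(\hat\tau(\lambda))\}$. For $0<\gamma\le1$, put $W=\nu((\lambda-\gamma,\lambda+\gamma))$. Then*
$$
r(\lambda)\le C\Big\{\sqrt{W/n}+\frac1{n\gamma}\Big\}.
$$

*Proof.* Write $R=M_\lambda(\tau)-M_\lambda(\hat\tau)$ and $d=|u_{\hat\tau}-u_\tau|$. We have $q_\tau=J(u_\tau)$ and $q_{\hat\tau}\le J(u_{\hat\tau})$. So $R$ is at least the integral of $|J'-\lambda|$ between $u_\tau$ and $u_{\hat\tau}$, which gives
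$$
d\le W+R/\gamma.
$$
Since $\hat\tau$ maximizes $\hat M_\lambda$,
$$
R\le(\hat M_\lambda-M_\lambda)(\hat\tau)-(\hat M_\lambda-M_\lambda)(\tau).
$$
Expand the right side by (5). The index $\tau$ is not random, so Proposition 2 applies to each of the four families $(\tau,y]$, $[\tau,y)$, $(y,\tau]$ and $[y,\tau)$. The coefficients $1\pm\lambda/2$ are positive and sum to $2$. We obtain
$$
R\le4\kappa d+\Xi,\qquad\mathrm E\,\Xi\le20/(n\kappa).
$$
For $\kappa\le\gamma/8$, the bounds on $d$ and $R$ combine to give $\mathrm ER\le8\kappa W+40/(n\kappa)$. Take $\kappa=\min\{\gamma/8,(nW)^{-1/2}\}$. ∎

**Proposition 4.** *For every pmf $q$, every $0<h\le2$ and every integer $k\ge0$, there is a set $S$ of at most $k$ points with $\nu([h,2]\setminus S)\le e^{-kh/2}$. The same holds for $[-2,-h]$.*

*Proof.* The slopes that are at least $h$ occupy the interval $(0,v_0)$, where $v_0=\nu([h,2])<1$. Let $v_{j+1}$ be the largest vertex below $v_j$, or $0$ if there is none.

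If $v_j>0$, then $v_j=u_y$ is a vertex, so $q_y=J(v_j)\ge hv_j$. Therefore
$$
v_{j+1}\le u_{y-1}\le u_y-q_y/2\le(1-h/2)v_j.
$$
Let $S$ consist of the slopes on the intervals $(v_{j+1},v_j)$ for $0\le j<k$. Then $\nu([h,2]\setminus S)=v_k\le e^{-kh/2}$. ∎

### 5.2. Proofs of Main Results

**Proof of Theorem 1.** By Proposition 1, $p^*$ maximizes the integrand in (6) for every $\lambda$, so it minimizes $D(q,\cdot)$. The criterion (3) is quadratic on a convex set, and hence
$$
D(q,p)-D(q,p^*)\ge\sum_y(q_y+q_{y+1})\{t_y(p)-t_y(p^*)\}^2,\qquad p\in\mathcal L.\tag{7}
$$
Any minimizer therefore has the slopes of $p^*$ on all edges of positive width, and equals $p^*$ by Proposition 1.

Write $s_y=s_y(p^*)$ and $J_y=J(u_y)$. Let $y_0$ be a mode of $q$, and put $m=q_{y_0}$. Then $J_{y_0}=m=\max J$, so $s_{y_0-1}\ge0\ge s_{y_0}$ and $y_0$ is a mode of $p^*$.

For (4), put $f=mp^*/p^*_{y_0}$. It suffices to show that $f_y\le J_y$ for all $y$ and that $\sum_yf_y\ge1$. For $y<y_0$ we have $s_y\ge0$, so
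$$
J_{y+1}-J_y=s_yw_y\le s_y(J_y+J_{y+1})/2.
$$
Thus $J_y\ge J_{y+1}(2-s_y)/(2+s_y)$. By (2), $f$ satisfies the same relation with equality. Induction from $y_0$ gives $e_y:=J_y-f_y\ge0$.

Now put $\bar f_y=(f_y+f_{y+1})/2$ and $A_y=\sum_{y\le x<y_0}(\bar f_x-w_x)$. We claim that $A_y\ge0$ and $e_y\le s_yA_y$ for $y\le y_0$. Both statements hold at $y_0$. If they hold at $y+1$, then, since $s_{y+1}\le s_y$,
$$
e_y=e_{y+1}+s_y(\bar f_y-w_y)\le s_yA_{y+1}+s_y(\bar f_y-w_y)=s_yA_y.
$$
If $s_y>0$, this gives $A_y\ge0$. If $s_y=0$, then $f=m$ on $[y,y_0]$, and again $A_y\ge0$. This proves the claim.

Letting $y\to-\infty$ gives $\sum_{x<y_0}\bar f_x\ge\sum_{x<y_0}w_x$. The right side of $y_0$ is symmetric, so $\sum_yf_y\ge\sum_yw_y=1$. ∎

**Proof of Theorem 2.** *Part I: the bound $K/n$.* Put $\delta_y=t_y(\hat p)-t_y(\Pi q)$ and $\Delta_y=\rho(y,\hat p)-\rho(y,\Pi q)$. Then $|\Delta_y|\le2(|\delta_y|+|\delta_{y-1}|)$, so (7) gives $\sum_yq_y\Delta_y^2\le8\mathcal E_n$. Since $\sum_y\hat q_y\Delta_y\le0$,
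$$
\mathcal E_n\le\sum_y(q_y-\hat q_y)\Delta_y\le\Big\{8\mathcal E_n\sum_{q_y>0}\frac{(\hat q_y-q_y)^2}{q_y}\Big\}^{1/2}.
$$
As $\mathrm{Var}(\hat q_y)\le q_y/n$, we get $\mathrm E\,\mathcal E_n\le8K/n$.

*Part II: an integral bound.* By (6), $\mathrm E\,\mathcal E_n=\frac14\int_{-2}^2r(\lambda)\,d\lambda$. Set $r=0$ outside $(-2,2)$.

Let $I$ be an interval of length $\ell$, let $S$ have at most $k$ points, and let $0<\gamma_0\le\gamma_1\le1$. Let $V$ be the $\nu$-mass of the points that lie outside $S$ and within distance $\gamma_1$ of $I$. We claim that
$$
\int_Ir\le C\Big\{\gamma_0\sqrt{\frac kn}+\sqrt{\frac{\ell\gamma_1V}n}+\frac\ell{n\gamma_1}+\frac kn\log\frac{e\gamma_1}{\gamma_0}\Big\}.\tag{8}
$$
Apply Proposition 3 with $\gamma(\lambda)=\min[\gamma_1,\max\{\gamma_0,\mathrm{dist}(\lambda,S)\}]$, and write $W(\lambda)$ for the corresponding mass.

The set where $\mathrm{dist}(\lambda,S)<\gamma_0$ has length at most $2k\gamma_0$, and the integral of $W$ over it is at most $2\gamma_0$. On the rest of $I$, the open window around $\lambda$ avoids $S$, so the integral of $W$ there is at most $2\gamma_1V$. The Cauchy–Schwarz inequality on these two sets gives the first two terms of (8). The other two follow from
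$$
\int_I\frac{d\lambda}{\gamma(\lambda)}\le\frac\ell{\gamma_1}+2k\Big(1+\log\frac{\gamma_1}{\gamma_0}\Big).
$$

*Part III: the bound $n^{-4/5}$.* Put $h_0=n^{-1/5}$. For $I=[-2h_0,2h_0]$, take $k=0$ and $\gamma_0=\gamma_1=h_0^2$. Since $V\le1$, (8) gives
$$
\int_Ir\le C\{(h_0^3/n)^{1/2}+(nh_0)^{-1}\}\le Cn^{-4/5}.
$$
For each $j\ge0$ with $h=2^jh_0<1$, consider $I=[2h,4h]$. Put $x=nh^5=32^j$, and take
$$
\gamma_1=h^2,\qquad\gamma_0=h^2x^{-1/2}=(nh)^{-1/2},\qquad k=\lceil2h^{-1}\log x\rceil\le C(1+j)/h.
$$
Every point within $\gamma_1$ of $I$ is at least $h$. Proposition 4 therefore supplies $S$ with $V\le1/x$. The four terms in (8) are at most constant multiples of
$$
\frac{\sqrt{1+j}}{nh},\qquad\frac1{nh},\qquad\frac1{nh},\qquad\frac{(1+j)^2}{nh}.
$$
Hence $\int_Ir\le C(1+j)^22^{-j}n^{-4/5}$. These intervals, their reflections and the central interval cover $[-2,2]$. Summing over $j$ proves the bound.

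Finally, suppose that $J$ has $k$ affine pieces. Apply (8) with $I=[-2,2]$, $S$ the set of slopes, $\gamma_0=n^{-1/2}$ and $\gamma_1=1$. Then $V=0$, and the bound $Ck\log(en)/n$ follows. ∎

**Proof of Theorem 3.** Let $L=\lfloor\min(K/2,n^{1/5})\rfloor$ and $\delta=c_0\sqrt{L/n}$, where $0<c_0\le1$. Then $\delta\le L^{-2}$. For $\omega\in\{0,1\}^L$, define
$$
q^\omega_y\propto\exp\Big(-\frac{y^2}{L^2}+\delta\sum_{j=1}^L\omega_j1\{y=2j\}\Big),\qquad1\le y\le2L.
$$
The second differences of the exponent are at most $-2L^{-2}+2\delta\le0$, so $q^\omega\in\mathcal L_K$. All its masses lie between $c/L$ and $C/L$.

The log ratio $\log(q^\omega_{2j}/q^\omega_{2j-1})=-(4j-1)/L^2+\delta\omega_j$ lies in $[-3,1]$. So $t_{2j-1}(q^\omega)$ depends only on $\omega_j$, and its two values differ by at least $c\delta$. Let $\tilde\omega_j$ select the value nearer to $t_{2j-1}(\tilde p)$. Then
$$
D(q^\omega,\tilde p)\ge\frac{c\delta^2}L\,\#\{j:\tilde\omega_j\ne\omega_j\}.
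$$
Changing one coordinate of $\omega$ is an exponential tilt of size $\delta$ by an indicator whose variance stays below $C/L$. The Kullback–Leibler divergence between the two laws of the sample is thus at most $Cn\delta^2/L=Cc_0^2$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

By Assouad's lemma [20, Theorem 2.12], the expected number of wrong coordinates is then at least $L/4$ for some $\omega$. The risk at that $\omega$ is at least $c\delta^2\ge cL/n$. ∎

**Proof of Theorem 4.** Write $p=\Pi q$, $s=s(p)$ and $\hat s=s(\hat p)$. Let $y_0$ be a mode of $q$, and put $m=q_{y_0}$. We first show that
$$
\mathrm E|\hat s_x-s_x|\le\frac C{m\sqrt{nu_{x+1}}}\qquad\text{if }x<y_0\text{ and }u_{x+1}>0.\tag{9}
$$
This is trivial if $nu_{x+1}<1$. Otherwise put $\kappa=(nu_{x+1})^{-1/2}$. By Proposition 2, $|\hat F(y)-F(y)|\le\kappa F(y)+\xi$ for all $y$, where $\xi\ge0$ and $\mathrm E\xi\le10/(n\kappa)$. Since $F(y)\le2u_y$, (5) gives
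$$
|\hat M_\lambda(y)-M_\lambda(y)|\le4\kappa u_y+2\xi\quad\text{for all }\lambda\text{ and }y.
$$

Suppose that $\hat s_x\ne s_x$. Choose $\lambda$ and $\lambda'$ strictly between them, with $\lambda$ near $\hat s_x$ and $\lambda'$ near $s_x$. The indices $\hat\tau=\hat\tau(\lambda)$ and $\tau=\tau(\lambda')$ lie on opposite sides of edge $x$; label them so that $i\le x<j$. Because $\tau$ maximizes $M_{\lambda'}$ and $\hat\tau$ maximizes $\hat M_\lambda$,
$$
|\lambda-\lambda'|(u_j-u_i)\le M_\lambda(\tau)-M_\lambda(\hat\tau)\le8\kappa u_j+4\xi.
$$
Since $s_x\ge0$, we may take $\lambda'$ above the largest negative slope of $J$. Then $u_\tau$ is at most the largest maximizer of $J$, and concavity gives $q_\tau=J(u_\tau)\ge mu_\tau$. Also $u_j-u_i\ge q_\tau/2$. Whether $\tau$ is $i$ or $j$, it follows that $u_j\le3(u_j-u_i)/m$.

Using $u_j\ge u_{x+1}$ and passing to the limit in $\lambda$ and $\lambda'$, we obtain
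$$
|\hat s_x-s_x|\le\frac3m\Big(8\kappa+\frac{4\xi}{u_{x+1}}\Big).
$$
This proves (9).

By (4), $p_{x+1}\le2u_{x+1}$. Also $\sum_y\sqrt{p_y}<\infty$, because $p$ is log-concave. Hence (9) gives
$$
\sum_{x<y_0}p_{x+1}|\hat s_x-s_x|=O_P(n^{-1/2}).\tag{10}
$$

Fix $a<y_0$ with $s_a>0$ and $w_a>0$. By (9) and its reflection, with probability tending to one we have $\hat s_a\ge s_a/2$, $\hat s_{y_0-1}\ge-1$ and $\hat s_{y_0}\le1$. On this event $\hat p_{y_0}>0$. Put $f=p/p_{y_0}$ and $\beta_x=(2-s_x)/(2+s_x)$, and define $\hat f$ and $\hat\beta_x$ in the same way. For $y<y_0$, (2) gives
$$
\hat f_y-f_y=\sum_{x=y}^{y_0-1}\Big(\prod_{z=y}^{x-1}\hat\beta_z\Big)(\hat\beta_x-\beta_x)f_{x+1}.
$$
Here $|\hat\beta_x-\beta_x|\le4|\hat s_x-s_x|$. The factors $\hat\beta_z$ are at most $3$, and for $z\le a$ they are at most a fixed number less than one. The sum of the products over $y\le x$ is therefore bounded by a constant depending only on $q$.

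By (10) and its reflection, $\|\hat f-f\|_1=O_P(n^{-1/2})$. Since $\|f\|_1\ge1$, normalizing gives $\|\hat p-p\|_1\le2\|\hat f-f\|_1$. ∎

**Proof of Theorem 5.** Let the original observations lie in $[a,b]$, and let hats refer to the enlarged sample.

Suppose that $k<N$, and put $\gamma=1/\{2(n+k)\}$. For $y>b$,
$$
\hat M_{-\gamma}(y)\le\frac k{n+k}+\gamma<\frac N{n+k}\le\max\hat M_{-\gamma}.
$$
So $\hat\tau(-\gamma)\le b$, which means that $s_y(\hat p)\le-\gamma$ for $y\ge b$. By (2), $\hat p_{b+j}\le e^{-\gamma j}$ for $j\ge0$. By symmetry, $\hat p_{a-j}\le e^{-\gamma j}$. This proves tightness.

If $k\ge N$, place all the new observations at some $z>b$. By Theorem 1, $z$ is a mode of $\hat p$. Hence $\hat p_y\le1/(z-y+1)$ for $y\le z$, and tightness fails as $z\to\infty$. ∎

**Proof of Theorem 6.** Let $\bar Z$ be an average of $n$ independent $[0,1]$-valued variables. Hoeffding's relative entropy bound [8], together with the fact that relative entropy dominates squared Hellinger distance, gives
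$$
\mathrm P\big(|\sqrt{\bar Z}-\sqrt{\mathrm E\bar Z}|>x\big)\le2e^{-nx^2}.\tag{11}
$$

*Part I: the upper bound.* For $q\in\mathcal L_K$ we have $J=G$, so $J(u_y)=q_y$. Where $J'(v)>0$, concavity gives $J(v)\ge vJ'(v)$. Since $J'\le2$, it follows that $(\sqrt J)'(v)\le(2v)^{-1/2}$ there. Treating negative slopes in the same way and integrating,
$$
|\sqrt{J(v)}-\sqrt{J(v')}|\le H(v,v'):=\sqrt2\,\big(|\sqrt v-\sqrt{v'}|+|\sqrt{1-v}-\sqrt{1-v'}|\big).
$$
Put $\eta=\max_y|\sqrt{\hat q_y}-\sqrt{q_y}|+\max_yH(\hat u_y,u_y)$. Applying (11) to the $3K$ averages $\hat q_y$, $\hat u_y$ and $1-\hat u_y$ gives $\mathrm E\eta\le C\sqrt{\log K/n}$.

The function $(\sqrt J+\eta)^2=J+2\eta\sqrt J+\eta^2$ is concave, and its value at $\hat u_y$ is at least $\hat q_y$. It therefore majorizes $\hat J$. By (4),
$$
\sqrt{\hat p_y}\le\sqrt{J(\hat u_y)}+\eta\le\sqrt{q_y}+2\eta.
$$
Since $\hat p$ is supported in $\{1,\dots,K\}$, we get $\mathrm{TV}(\hat p,q)\le\min(1,\,4\eta\sqrt K+4\eta^2K)\le8\eta\sqrt K$. Taking expectations proves the upper bound.

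*Part II: a truncated geometric distribution.* Let $L\ge L_0$ and $n\ge C_0L\log L$, where $L_0$ and $C_0$ are sufficiently large absolute constants. Take $q_y\propto e^{6y/L}$ on $\{1,\dots,3L\}$. All its masses lie between $c/L$ and $C/L$. Put $\mu=q_{2L}$ and $b=\sqrt{\mu\log L/n}$. We claim that, with probability at least $1/2$, the following three events all occur:

- (a) $\hat q_y-q_y\ge b$ for some $y$ with $2L<y\le3L$;
- (b) $\hat q_y-q_y\le b/4$ for all $1\le y\le L$;
- (c) $\max_y|\hat u_y-u_y|\le2/\sqrt n$.

For (a) we use Slud's inequality [19]: if $\pi\le1/4$ and $k$ is an integer with $n\pi\le k\le n$, then
$$
\mathrm P\{\mathrm{Bin}(n,\pi)\ge k\}\ge1-\Phi\big((k-n\pi)/\sqrt{n\pi(1-\pi)}\big).
$$
Take $\pi=q_y\ge\mu$ and $k=\lceil n(q_y+b)\rceil$. The argument of $\Phi$ is at most $1.2\sqrt{\log L}$, so the probability is at least $L^{-3/4}$. By Mallows' inequality [15], the joint distribution function of multinomial counts is at most the product of the marginal distribution functions. So (a) fails with probability at most $\exp(-L^{1/4})$.

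For (b), use $q_y\le e^{-6}\mu$ and (11) with $x=\sqrt{2\log L/n}$. Outside an event of probability $2/L$, every difference is at most $2\sqrt2e^{-3}b+2\log L/n\le b/4$.

For (c), the inequality $\mathrm P(\sup|\hat F-F|>x)\le2e^{-2nx^2}$ of [16] bounds the failure probability by $2e^{-8}$. This proves the claim.

Inside its support, $q$ has constant slope $\sigma=2\tanh(3/L)\le6/L$, and $M_\sigma$ equals a positive constant $M$. Put $\lambda=\sigma+b/4$. For $1\le y\le3L$,
$$
\hat M_\lambda(y)=M+(\hat q_y-q_y)-\sigma(\hat u_y-u_y)-b\hat u_y/4.
$$
Suppose that (a)–(c) hold. Then $\sigma|\hat u_y-u_y|\le12/(L\sqrt n)\le b/8$. So $\hat M_\lambda(y)\le M+3b/8$ for $1\le y\le L$, and $\hat M_\lambda(y)=0$ for $y\le0$. At the index given by (a), $\hat M_\lambda\ge M+5b/8$. Hence $\hat\tau(\lambda)>L$, and $s_y(\hat p)>\sigma+b/4$ for all $y\le L$.

The derivative of $\log\{(2+s)/(2-s)\}$ is at least one. By (2), the ratios $f_y=\hat p_y/q_y$ therefore satisfy $f_y\le e^{-b/4}f_{y+1}$ for $1\le y\le L$. With $d=\lfloor L/2\rfloor$, we get $f_y\le e^{-bd/4}f_{y+d}$ for $1\le y\le d$, and so
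$$
|f_y-1|+|f_{y+d}-1|\ge1-e^{-bd/4}.
$$
Summing over $1\le y\le d$ and using $\min_{1\le y\le3L}q_y\ge c/L$ gives
$$
\mathrm{TV}(\hat p,q)\ge c\min(1,bL)\ge c\sqrt{L\log L/n}.
$$

*Part III: general $K$ and $n$.* Suppose that some $L\ge L_0$ satisfies $3L\le K$ and $C_0L\log L\le n$, and take the largest such $L$. Then $L\log L/n\ge c\min(1,K\log K/n)$, and Part II gives the lower bound.

Otherwise $K$ or $n$ is bounded by an absolute constant, so a lower bound $c/\sqrt n$ suffices. Take $q$ uniform on $\{1,2\}$. Then $\hat p=\hat q$, and $\mathrm E\,\mathrm{TV}(\hat p,q)=\mathrm E|\hat q_1-1/2|\ge c/\sqrt n$. ∎
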